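# Inverse-Ackermann Barriers to Miner Revenue in Transaction Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gafni and Yaish showed that a deterministic single-item transaction fee mechanism (TFM) pays the miner nothing if it is incentive compatible for users (DSIC) and for the miner (MMIC), and resists off-chain agreements between the miner and one user (1-OCA-proofness). Their argument breaks down under randomization. We determine how much revenue randomization allows, for anonymous mechanisms with trusted randomness, values in $[1,h]$ and block size $k$.

Fix $m\ge2$, and ask what share of the highest value the miner can be guaranteed whenever the top $m$ values are within a factor of two. For DSIC, MMIC and $c$-OCA-proof mechanisms with $c<m$, the answer is
$$\Theta_m\!\left(\frac{\min\{1,\ k/\log^*h\}}{\alpha_m(h)}\right),$$
where $\alpha_2=\log^*,\alpha_3,\dots$ is the inverse Ackermann hierarchy. The upper bound needs no collusion resistance. For $c\ge m$, the share is at most $2m^2/\log_2h$.

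With unlimited blocks, such a mechanism can earn a $1-\varepsilon$ fraction of the best single-price revenue once that price serves $O_\varepsilon(\alpha(h)+c)$ users. Here $\alpha$ is the inverse Ackermann function, and this term is necessary. On unrestricted positive values, every scale-invariant DSIC and MMIC mechanism has zero revenue, at any block size.

## 1 Introduction

A blockchain's TFM decides which transactions are confirmed, what they pay, and how much of the payment reaches the miner. Roughgarden [Rou21] asked for mechanisms that are DSIC, MMIC and resistant to off-chain agreements (OCAs). Gafni and Yaish [GY24] refined the last requirement to $c$-OCA-proofness, where at most $c$ users join the miner.

A central result of [GY24] is that deterministic single-item DSIC+MMIC+1-OCA-proof mechanisms have zero revenue (Theorem 4.1 there). A lone bidder yields no revenue, and the miner can fabricate losing competitors for free. They observe that in a randomized mechanism a fake bid may win and be charged, so only a weaker inequality survives (Claim 5.11). They then rule out scale-invariant randomized mechanisms, assuming resistance to coalitions of every size (Corollary 5.6).

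This leaves a question: *how much of the zero-revenue theorem remains true for randomized mechanisms?* For values in $[1,h]$, a posted price drawn from the powers of two earns a $\Theta(1/\log h)$ share of the highest value. We know of no better prior-free guarantee for exactly DSIC+MMIC mechanisms, even when several bidders compete and collusion is ignored.

We work in the model of [GY24], with any block size $k$. The *$m$-share* of a mechanism is the fraction of the highest value that it guarantees the miner when the top $m$ values are within a factor of two. Our results are as follows.

- For fixed $m\ge2$, every DSIC+MMIC mechanism on $[1,h]$ has $m$-share $O(\min\{1,k/\log^*h\}/\alpha_m(h))$ (Theorem 4.2).

- This rate is attained by a mechanism that is also $(m-1)$-OCA-proof (Theorem 5.8). For example, the best 2-share of a single-item DSIC+MMIC+1-OCA-proof mechanism is $\Theta(1/(\log^*h)^2)$.

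- Resisting one more colluder forces the $m$-share down to at most $2m^2/\log_2h$ (Theorem 3.4). Thus, for large $h$, revenue separates $c$-OCA-proofness from $(c+1)$-OCA-proofness for each $c\ge1$.

- On values in $(0,\infty)$, scale-invariant DSIC+MMIC mechanisms have zero revenue (Corollary 4.4). This holds for randomized mechanisms and unlimited blocks, with no assumption about collusion.

- With unlimited blocks, $O_\varepsilon(\alpha(h)+c)$ winners at the best single price suffice for a DSIC+MMIC+$c$-OCA-proof mechanism to earn a $1-\varepsilon$ fraction of that price's revenue (Theorem 5.9). Any fixed positive fraction requires $\Omega(\alpha(h))$ winners (Corollary 4.3).

### 1.1 Technical Overview

MMIC says that revenue is monotone in the set of bids, and that any group of bids pays at least what it adds to the revenue. DSIC says that a bidder cannot be charged a large fraction of its bid at many different scales. Together they imply that, starting from any profile, one extra bid can raise the revenue substantially at only a few scales.

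The barrier applies this fact recursively. Suppose we can add a group of $j$ equal bids while keeping revenue far below their value. Repeating this gives such groups at many scales, and at one of them a further bid has little effect. Deleting the other groups leaves $j+1$ equal bids with low revenue. Each additional bid iterates the previous construction, which is the Ackermann recursion. Finite blocks cost another factor, because about $\log^*h$ high bids can be present without raising revenue, and they must share the block.

The matching mechanism uses a *filter*: an inexpensive revenue rule above whose value only a few scales hold $m-1$ bids. These are the only scales where an $m$-th bid could cause revenue to jump, so a bidder can be offered a price at one of them at random. To handle congestion and collusion, we combine this price with a uniform-price auction for a geometrically distributed number of slots. The miner receives just enough of the uniform price to make censorship unattractive.

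### 1.2 Related Work

**Transaction fee mechanisms.** The closest work is [GY24]. Chung, Roughgarden and Shi [CRS24] proved that, with finite blocks and unbounded values, only the trivial truthful mechanism is DSIC, MMIC and OCA-proof. This supersedes the 0.842 efficiency bound of [GY24]. Their collusion condition concerns all users together, whereas our main barrier uses none and our mechanisms resist bounded coalitions.

Chung and Shi [CS23] derive zero revenue from DSIC and side-contract-proofness (SCP), a stronger notion. Zhang, Park and Wu [ZPW26] derive it from incentive compatibility and a harm-proofness condition, when the miner controls the randomness of inclusion. Gafni [Gaf25] shows that the $c$-SCP hierarchy collapses at $c=2$ under a tie-breaking assumption. Positive revenue has been obtained through cryptography, honest-user assumptions, and Bayesian or approximate incentives [SCW23, WSC24, CSZZ22].

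**Prior-free auctions.** The single-price benchmark comes from competitive auctions [GHKSW06], where the seller is trusted. The monopolistic auction of Lavi, Sattath and Zohar [LSZ19] collects it with an untrusted miner, but is only asymptotically truthful [Yao20]. The perturbation in Theorem 5.9 borrows the idea behind Goldberg and Hartline's consensus estimates [GH03]: randomize a statistic so that one bid rarely changes it.

**The inverse Ackermann hierarchy.** Our filters follow the pattern of recursive block decompositions for range queries [Yao82, AS87] and interval chains [AKNSS08]. We use no theorem from these works.

## 2 Model and Preliminaries

Values and bids lie in $[1,h]$ with $h\ge2$, except in Corollary 4.4. Two proofs are deferred to Appendix A.

### 2.1 Transaction Fee Mechanisms

A profile $\mathbf b$ is a finite multiset of bids. Its $i$-th highest bid is $b_{(i)}$, which is $0$ if there are fewer than $i$ bids. We use $+$ and $-$ for adding and removing bids, and $m\times t$ for $m$ copies of $t$. An omitted bid is absent from the profile.

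**Definition 2.1 (Mechanism).** An anonymous mechanism gives a bid $t$, facing other bids $S$, an allocation probability $a(t;S)\in[0,1]$, an expected payment $p(t;S)$ and an expected burn $\beta(t;S)$. These satisfy $0\le\beta\le p\le ta$. In each profile, the allocation probabilities sum to at most $k\in\{1,2,\dots,\infty\}$.

Such probabilities can always be realized by a lottery over sets of at most $k$ winners, each paying $p/a$. We write $a_i(\mathbf b)=a(b_i;\mathbf b_{-i})$, and similarly for $p$ and $\beta$. The payment of a group $F$, the revenue and the honest joint utility are
$$P_F(\mathbf b)=\sum_{i\in F}p_i(\mathbf b),\qquad R(\mathbf b)=\sum_i\big(p_i(\mathbf b)-\beta_i(\mathbf b)\big),\qquad W(\mathbf v)=R(\mathbf v)+\sum_i\big(v_ia_i(\mathbf v)-p_i(\mathbf v)\big).$$

As in [GY24], each user submits one bid. The miner chooses the mechanism's input, but can neither predict nor bias its coins.

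### 2.2 The TFM Desiderata

**Definition 2.2.** A mechanism is:

- *DSIC* if $v\,a(v;S)-p(v;S)\ge v\,a(t;S)-p(t;S)$ for all $v,t,S$.
- *MMIC* if $R(\mathbf b)-P_F(\mathbf b)\le R(\mathbf v)$ whenever $\mathbf b$ arises from $\mathbf v$ by omitting bids and adding fake bids $F$.
- *$c$-OCA-proof* [GY24, Definition 2.11] if
$$R(\mathbf b)-P_F(\mathbf b)+\sum_{i\in C}\big(v_ia_i(\mathbf b)-p_i(\mathbf b)\big)\le W(\mathbf v)\tag{1}$$
whenever $|C|\le c$ and $\mathbf b$ arises from $\mathbf v$ by changing the bids of $C$, omitting bids, and adding fake bids $F$.

Omitted members of $C$ contribute nothing to (1), so we may assume there are none. MMIC implies $0$-OCA-proofness. All three conditions are linear in the mechanism, so mixtures preserve them.

**Definition 2.3 ($m$-share).** The $m$-share of a mechanism is the infimum of $R(\mathbf v)/v_{(1)}$ over nonempty profiles with $v_{(m)}\ge v_{(1)}/2$.

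### 2.3 The Ackermann Hierarchy

Let $A_0(x)=2x$ and $A_{j+1}(x)=A_j^{(x)}(1)$, where the superscript denotes iteration. Thus $A_1(x)=2^x$, and $A_2(x)$ is a tower of $x$ twos. These functions increase in $x$, are nondecreasing in $j$, and satisfy $A_j(1)=2$ and $A_j(2)=4$. Define
$$\alpha_j(h)=\min\{x\ge1:A_j(x)\ge h\},\qquad \alpha(h)=\min\{j\ge1:A_j(3)\ge h\},$$
and write $\log^*=\alpha_2$.

A *ladder* is a finite set of positive numbers, called *rungs*, any two of which differ by a factor of at least 2.

## 3 Understanding MMIC

### 3.1 Useful Preliminary Results

**Claim 3.1.** A mechanism is MMIC if and only if, for all $F\subseteq\mathbf b$,
$$0\le R(\mathbf b)-R(\mathbf b-F)\le P_F(\mathbf b).\tag{2}$$

*Proof.* The two inequalities say that omitting $F$ and fabricating $F$ are unprofitable. Conversely, they give $R(\mathbf b)-P_F(\mathbf b)\le R(\mathbf b-F)\le R(\mathbf v)$ for any deviation. ∎

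If a function $R$ with $R(\emptyset)=0$ satisfies (2), then it lies between zero and the total payment. It can therefore be implemented by burning the same fraction of every payment. Our constructions specify $R$ in place of $\beta$.

The next lemma is a discrete form of the standard equal-revenue calculation.

**Lemma 3.2.** Let $t_1<\dots<t_r$ be a ladder. Suppose $x_i\ge0$ and $t_ix_i-y_i\ge\max\{0,t_ix_j-y_j\}$ for all $i,j$. Then $\sum_iy_i/t_i\le2x_r$. In particular, in a DSIC mechanism, every ladder of bids satisfies
$$\sum_i\frac{p(t_i;S)}{t_i}\le2a(z;S)\le2\qquad\text{for every bid }z\ge t_r.\tag{3}$$

*Proof.* Adding the constraints for two adjacent indices gives $x_i\ge x_{i-1}$. With $x_0=y_0=0$, we also have $y_i-y_{i-1}\le t_i(x_i-x_{i-1})$. Hence
$$\sum_i\frac{y_i}{t_i}\le\sum_j(x_j-x_{j-1})\sum_{i\ge j}\frac{t_j}{t_i}\le2x_r.$$
For (3), take $x_i=a(t_i;S)$ and $y_i=p(t_i;S)$, and use the monotonicity of $a(\cdot\,;S)$. ∎

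### 3.2 Deterministic Mechanisms and Large Coalitions

**Example 3.3.** By the argument of [GY24, Theorem 4.1], a deterministic single-item DSIC+MMIC mechanism has $m$-share at most $1/h$. Losers pay nothing, so by (2) the revenue is at most what the winner would pay alone. A positive share then requires a lone bid of 1 to win. By DSIC no lone bid pays more than 1, and so $R(m\times h)\le1$.

Randomized mechanisms are also limited if all $m$ competitors can join the miner. The following proof extends [GY24, Claim 5.11] to $m$ bids and sums over scales.

**Theorem 3.4.** Every DSIC+MMIC+$m$-OCA-proof mechanism has $m$-share at most $2m^2/\log_2h$.

*Proof.* Let $t$ range over the powers of two in $[1,h]$. Let $X(t)\le m$ and $B(t)$ be the total allocation and total burn on $m\times t$. All $m$ bidders could bid $s$ instead of $t$, so $tX(t)-B(t)\ge\max\{0,tX(s)-B(s)\}$. Lemma 3.2 gives $\sum_tB(t)/t\le2m$.

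Let $q$ be each bidder's payment on $m\times t$, so that $R(m\times t)=mq-B(t)$. Applying (2) to $m-1$ of the bids gives $q\le B(t)+R(\{t\})$. Therefore
$$R(m\times t)\le(m-1)B(t)+m\,p(t;\emptyset).$$
By (3), $\sum_tR(m\times t)/t\le2m(m-1)+2m=2m^2$. The sum has more than $\log_2h$ terms. ∎

## 4 Barriers for Randomized Mechanisms

We state the recursion abstractly because we apply it to three different functions. Let $L=\{1,2,4,\dots,T\}$, fix $w_1,w_2,\dots\in(0,1]$, and put $t^{[j]}=\{w_1t,\dots,w_jt\}$. Until Corollary 4.4 all $w_i$ equal 1, so $t^{[j]}=j\times t$.

**Lemma 4.1.** Let $\Phi\ge1$ be a function on multisets of the numbers $w_it$, $t\in L$. Suppose it is monotone under inclusion and
$$\sum_{t\in L}\frac{\Phi(S+w_it)-\Phi(S)}{t}\le2\qquad\text{for all }S,i.\tag{4}$$
Write $\operatorname{room}(t,S)=8t/\Phi(S)$. Let $j\ge0$ and $x\ge8$ be integers, and let $t\in L$. If $\operatorname{room}(t,S)\ge A_j(x)$, then some $u\in L$ with $u<t$ has $\operatorname{room}(u,S+u^{[j]})\ge x$.

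*Proof.* We induct on $j$. For $j=0$, the hypothesis forces $t\ge2$, and $u=t/2$ works.

Assume the claim for $j$, suppose $\operatorname{room}(t,S)\ge A_{j+1}(x)$, and let $r=x-3$. Since $A_j^{(3)}(1)\ge8$, we have $A_{j+1}(x)\ge A_j^{(r)}(8)$. Apply the claim $r$ times, with targets $A_j^{(r-1)}(8),\dots,A_j(8),8$. This gives $t>t_1>\dots>t_r$ such that
$$S'=S+t_1^{[j]}+\dots+t_r^{[j]}\quad\text{satisfies}\quad\Phi(S')\le t_r.$$
By (4),
$$\sum_{i=1}^r\frac{\Phi(S'+w_{j+1}t_i)}{t_i}\le2+\sum_{i=1}^r\frac{t_r}{t_i}\le4.$$
Some term is at most $4/r$; let $u$ be its $t_i$. Since $S+u^{[j+1]}\subseteq S'+w_{j+1}u$, monotonicity gives $\operatorname{room}(u,S+u^{[j+1]})\ge2r\ge x$. ∎

**Theorem 4.2.** Consider any DSIC+MMIC mechanism on $[1,h]$ with block size $k$.

1. If $x\ge8$ and $A_m(x)\le h$, then $R(m\times t)\le8t/x$ for some $t$.
2. If $m\ge2$ and $h$ is large enough in terms of $m$, then the $m$-share is $O\big(\min\{1,k/\log^*h\}/\alpha_m(h)\big)$.

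*Proof.* Let $T$ be the largest power of two in $[1,h]$, and let $\Phi=\max\{1,R\}$. By (2) and (3), $\Phi$ is monotone and satisfies (4). Since $\operatorname{room}(T,\emptyset)=8T>h$, Lemma 4.1 gives part 1. Taking $x=\alpha_m(h)-1$ bounds the share by $O(1/\alpha_m(h))$.

Let $s=\lfloor(\log^*h-1)/2\rfloor$, so that $A_2(2s)<h\le A_2(2s+2)$. We may assume $s\ge4$. If $k\ge s$ we are done, so suppose $k<s$.

As $A_2(2s)=A_1^{(s)}(A_2(s))$, we can apply Lemma 4.1 with $j=1$ a total of $s$ times. This gives bids $Z=\{z_1>\dots>z_s\}$ with $8z_s/\Phi(Z)\ge A_2(s)$. Now take $L=\{1,2,4,\dots,z_s\}$ and define
$$\Phi'(S)=\max\Big\{1,\ \frac1k\sum_{z\in Z}R(S+Z-z)\Big\}.$$
This function is monotone. By (2), (3) and feasibility at the profile $S+Z$,
$$\sum_{t\in L}\frac{\Phi'(S+t)-\Phi'(S)}t\le\frac2k\sum_{z\in Z}a(z;S+Z-z)\le2.$$

Put $y=A_2(s-1)\ge2s+2$. Since $\Phi'(\emptyset)\le s\Phi(Z)$, we have $8z_s/\Phi'(\emptyset)\ge2^y/s\ge y$. Apply Lemma 4.1 to $\Phi'$ with $x=\alpha_m(y)-1$, which is at least 8 for large $h$. For some $t$,
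$$\frac skR(m\times t)\le\Phi'(m\times t)\le\frac{8t}{\alpha_m(y)-1}.$$

It remains to check that $\alpha_m(y)=\Omega(\alpha_m(h))$. For $m=2$, we have $\alpha_2(y)=s-1$. For $m\ge3$,
$$h\le A_2(y)\le A_{m-1}\big(A_m(\alpha_m(y))\big)=A_m(\alpha_m(y)+1),$$
so $\alpha_m(y)\ge\alpha_m(h)-1$. ∎

Let $\operatorname{Mon}(\mathbf v)=\max_n n\,v_{(n)}$ denote the best single-price revenue.

**Corollary 4.3.** If $1\le m\le\alpha(h)-3$, then every DSIC+MMIC mechanism has a profile $\mathbf v$ of $m$ equal bids with $R(\mathbf v)\le\operatorname{Mon}(\mathbf v)/m$.

*Proof.* We have $A_m(8)\le A_m(A_{m+1}(3))=A_{m+1}(4)=A_{m+2}(3)<h$. Apply part 1 of Theorem 4.2 with $x=8$. ∎

Following [GY24], a mechanism is *scale-invariant* if multiplying all bids by a common factor leaves its allocation unchanged. No condition is placed on its burning rule.

**Corollary 4.4.** On bids in $(0,\infty)$, every scale-invariant DSIC+MMIC mechanism has $R\equiv0$, for every $k\le\infty$.

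*Proof.* Myerson's identity [Mye81] gives $p(t;S)=t\,a(t;S)-\int_0^ta(s;S)\,ds$. Payments therefore scale linearly with the bids, as in [GY24, Claim 5.2].

It follows that $R^*(\mathbf b)=\sup_{\sigma>0}R(\sigma\mathbf b)/\sigma$ is finite, scales linearly, and satisfies (2). Fix a profile $\mathbf w=\{w_1,\dots,w_m\}$ in $(0,1]$. Applying (3) to the ladders $w_iL$ shows that $\Phi=\max\{1,R^*\}$ satisfies (4) for every $T$.

Given $x\ge8$, choose $T\ge A_m(x)$. Lemma 4.1 gives $u$ with $R^*(\mathbf w)=R^*(u\mathbf w)/u\le8/x$. Hence $R^*(\mathbf w)=0$, and by scaling $R\le R^*\equiv0$. ∎

## 5 Randomized $c$-OCA-proof Mechanisms

### 5.1 Filters

For a finitely supported measure $\mu$ on prices, let $\mu[t]=\sum_{s\le t}s\,\mu(s)$. This is the expected payment of a bid $t$ that is offered each price $s$ with probability $\mu(s)$.

**Definition 5.1.** A function $G$ on multisets of bids, with $G(\emptyset)=0$, has *cost* $\kappa$ if each $S$ has a measure $\mu_S$ of mass at most $\kappa$ such that, for every $t$:

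- (i) either $G(S+t)=G(S)$, or $G(S)<G(S+t)\le t$;
- (ii) $G(S+t)-G(S)\le\mu_S[t]$.

A *$(j,r)$-filter* on a ladder is a function $G$ of cost 1 on multisets of rungs such that, for every $S$, at most $r$ rungs above $G(S)$ occur at least $j$ times in $S$.

Throughout, "above" is strict. Property (i) implies that $G$ is monotone, that $G(S)\le S_{(1)}$, and that deleting bids smaller than $G(S)$ leaves $G(S)$ unchanged. Let $T_j(S)$ be the highest rung occurring at least $j$ times in $S$, or $0$ if there is none.

**Claim 5.2.**

1. Costs add under pointwise maximum. Multiplying a function by $w\in(0,1]$ multiplies its cost by $w$.
2. Cost is preserved if the input is first restricted to a fixed set, rounded down to a ladder, capped in multiplicity, or stripped of its $d$ highest bids. In the last case, $\mu_S$ can be supported on $[0,S_{(d)}]$.
3. If $G$ is a $(j,r)$-filter, then $\max\{G,T_{j+1}\}$ has cost $r+1$. The added mass lies on rungs occurring $j$ times.

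The proof is in Appendix A. The next lemma is the counterpart of Lemma 4.1.

**Lemma 5.3.** For all integers $j,x\ge1$, every ladder with at most $A_{j+1}(x)$ rungs has a $(j,2x+20)$-filter.

*Proof.* We induct on $j$, using only the following fact: for $n\ge5$, every ladder with $A_j(n)$ rungs has a $(j-1,2^n)$-filter. For $j=1$, the zero function works. For $j>1$, it follows from the induction hypothesis and $2n+20\le2^n$.

*Construction.* Let $n_0=5$ and $n_{i+1}=A_j(n_i)$. Form a tree of height $x$. A leaf consists of 10 consecutive rungs, and a node of height $i+1$ is the union of $n_{i+1}$ consecutive nodes of height $i$. A node of height $i$ then has at least $2n_i$ rungs. As $n_x\ge A_{j+1}(x)$, we may extend the ladder upward until it equals the root.

Given $S$, set $S_{\mathrm{root}}=S$. For a child $J$ of $I$, let $S_J$ be $S_I\cap J$ with its $j$ highest elements deleted, or empty if it has fewer. Call $J$ *loaded* if $|S_I\cap J|\ge j$. The root is always loaded.

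For a node $I$ of height $i+1$, the minima of its children form a ladder with $A_j(n_i)$ rungs. Choose a $(j-1,2^{n_i})$-filter $G_I$ on it. Let $\bar S_I$ be $S_I$ rounded down to this ladder, and define
$$Z_I(S)=4^{-n_i}\max\{G_I(\bar S_I),T_j(\bar S_I)\},\qquad G(S)=\max_IZ_I(S).$$
By Claim 5.2, $Z_I$ has cost $4^{-n_i}(2^{n_i}+1)\le2^{1-n_i}$, and $G$ satisfies (i).

*Few nodes matter.* Call $J$ *relevant* for $S$ if it is loaded and $\max J>G(S)$. A loaded non-root node $J$ of height $i$ satisfies $G(S)\ge4^{-n_i}\min J$, by the $T_j$ term of its parent. If three nodes $J<J'<J''$ of height $i$ were relevant, the rungs of $J'$ would give
$$\min J''\ge2^{2n_i+1}\max J>4^{n_i}G(S),$$
a contradiction. So at most two nodes of each height are relevant.

*Cost.* Suppose $G(S+t)=Z_I(S+t)>G(S)$. Then $\max I>G(S)$. Also, $I$ is loaded for $S$: adding $t$ adds at most one element to its parent's multiset, so otherwise $(S+t)_I$ would be empty. Thus $I$ is relevant, and
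$$G(S+t)-G(S)\le Z_I(S+t)-Z_I(S).$$
The sum of the measures of the relevant internal nodes therefore satisfies (ii). Its mass is at most $2\sum_i2^{1-n_i}<1$.

*Counting rungs.* Let $t>G(S)$ occur at least $j$ times, and follow the path from the root to its leaf. As long as $S_I$ retains $j$ copies of $t$, the next node is loaded and hence relevant. So either $t$ lies in a relevant leaf, or its multiplicity drops below $j$ in the deletion at a relevant non-root node.

The first case accounts for at most 20 rungs. Deleting the $j$ highest elements touches at most one rung of multiplicity at least $j$, so the second case accounts for at most $2x$ rungs. ∎

### 5.2 A Mechanism for Every Block Size

Fix $m\ge2$. Let $\Lambda$ be one of the ladders $\{1,4,16,\dots\}$ and $\{\frac12,2,8,\dots\}$, truncated at $h$. Put
$$r=2\alpha_m(h)+20,\qquad r_1=2\log^*h+20,\qquad M_0=m(r_1+m).$$

**Lemma 5.4.** There are a monotone function $\Gamma\ge0$ on profiles, and measures $\mu_S$ on $[0,S_{(m-1)}]$ of mass at most $r+4$, such that:

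1. $b_{(M_0)}/4\le\Gamma(\mathbf b)\le b_{(m)}$.
2. If $m$ bids round down to the rung $s$, then $\Gamma(\mathbf b)\ge s$.
3. If $\Gamma(\mathbf b-F)<\Gamma(\mathbf b)$, then under any tie-breaking $F$ contains a bidder $i$ among the top $M_0$ with $\mu_{\mathbf b_{-i}}[b_i]\ge\Gamma(\mathbf b)$.

*Proof.* The ladder has at most $h$ rungs, so Lemma 5.3 gives a $(1,r_1)$-filter $G$ and an $(m-1,r)$-filter $G'$. Let $\hat{\mathbf b}$ be $\mathbf b$ rounded down to $\Lambda$, with multiplicities capped at $m$. Let $S^\circ$ denote $S$ without its $m-1$ highest elements. Define
$$\Gamma(\mathbf b)=\max\{G(\hat{\mathbf b}^\circ),\ G'(\hat{\mathbf b}^\circ),\ T_m(\hat{\mathbf b})\}.$$
Part 2 and the bound $\Gamma(\mathbf b)\le b_{(m)}$ are immediate.

The deletion touches at most one rung of multiplicity at least $m-1$, so $S\mapsto G'(S^\circ)$ is an $(m-1,r+1)$-filter. By Claim 5.2, $\Gamma$ has cost $r+3$, with measures on $[0,S_{(m-1)}]$. Add a unit mass at $\Gamma(S)\le S_{(m-1)}$ to obtain $\mu_S$. Then $\mu_S[t]\ge\Gamma(S+t)$ whenever $t\ge\Gamma(S+t)$.

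At most $r_1+m-1$ rungs above $\Gamma(\mathbf b)$ are occupied, each by fewer than $m$ bids. Hence at most $M_0-m$ bids round to a rung above $\Gamma(\mathbf b)$. This gives $b_{(M_0)}\le4\Gamma(\mathbf b)$.

Finally, suppose $F$ contains no bid that is both among the top $M_0$ and at least $\Gamma(\mathbf b)$. By the same count, removing $F$ leaves the capped multiplicity of every rung $s\ge\Gamma(\mathbf b)$ unchanged. By (i), $\Gamma$ is unchanged too. This proves part 3. ∎

Set
$$\gamma=\frac1{4m(r+4)},\qquad\lambda=m-\frac12,\qquad D=\Big\lceil\log_2\frac{4\lambda}\gamma\Big\rceil,$$
$$M=\max\{M_0,\ 8m^2(D+1)+1\},\qquad\eta=\min\Big\{1,\frac k{2M}\Big\}.$$
Let $\nu_S$ put mass $2\lambda/(M-1)$ on each price $2^{-d}S_{(M)}$, for $d=0,\dots,D$. Each of $\gamma\mu_S$ and $\nu_S$ has mass at most $1/(4m)$ and is supported on $[0,S_{(m-1)}]$.

**Definition 5.5 (Filtered auction).** Consider the following experiment.

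1. Rank the bids, breaking ties uniformly at random.
2. Independently draw an integer $K\ge M$ with $\Pr[K\ge n]=(1-1/M)^{n-M}$ for $n\ge M$. Let $H$ be the set of bidders of rank at most $K$.
3. For each $i$, independently draw a price $\pi_i$ from $\gamma\mu_{\mathbf b_{-i}}+\nu_{\mathbf b_{-i}}$, with all remaining probability on $0$.
4. Bidder $i$ wins if $i\in H$ and $b_i\ge\pi_i$. It then pays $\max\{\pi_i,b_{(K+1)}\}$.

The mechanism's allocation probabilities and expected payments are $\eta$ times those of the experiment. Its revenue is
$$R(\mathbf b)=\eta\,\mathbb E\max\{\gamma\Gamma(\mathbf b),\ \lambda b_{(K+1)}\}.$$

The allocation is feasible because $\eta\,\mathbb EK=\eta(2M-1)\le k$. No winner pays more than its bid.

**Lemma 5.6.** The filtered auction is DSIC and MMIC.

*Proof.* For fixed randomness, bidder $i$ faces the price $\max\{\pi_i,(\mathbf b_{-i})_{(K)}\}$, which does not depend on its bid. This gives DSIC.

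Put $x_i=\gamma\mu_{\mathbf b_{-i}}[b_i]$ and $y_i=\nu_{\mathbf b_{-i}}[b_i]$. A bidder in $H$ pays at least $x_i+y_i$ in expectation over $\pi_i$. Fix $F\subseteq\mathbf b$ and let $\mathbf b'=\mathbf b-F$. By Lemma 5.4, for every ranking and every $K$,
$$\gamma\Gamma(\mathbf b)-\gamma\Gamma(\mathbf b')\le\sum_{i\in F\cap H}x_i.\tag{5}$$
We claim also that
$$\mathbb E\Big[\max\{\gamma\Gamma(\mathbf b),\lambda b_{(K+1)}\}-\max\{\gamma\Gamma(\mathbf b),\lambda b'_{(K+1)}\}\Big]\le\mathbb E\sum_{i\in F\cap H}y_i.\tag{6}$$
Since $R$ is monotone, (5) and (6) together give (2).

To prove (6), fix the ranking and put $z=\gamma\Gamma(\mathbf b)/\lambda$. Let $N(t)$ and $f(t)$ count the bids of $\mathbf b$ and of $F$ that are at least $t$. The left side of (6) is
$$\lambda\int_z^\infty\ \sum_{n=N(t)-f(t)+1}^{N(t)}\Pr[K=n-1]\ dt.$$
The integrand vanishes for $t>b_{(M+1)}$. For every $n$, we have $\Pr[K=n-1]\le\Pr[K\ge n]/(M-1)$. The $f(t)$ bids have distinct ranks at most $N(t)$, so the integrand is at most
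$$\frac1{M-1}\sum_{i\in F:\,b_i\ge t}\Pr[i\in H].$$

With $q_i=\min\{b_i,b_{(M+1)}\}$, it therefore suffices to show that $y_i\ge\lambda q_i/(M-1)$ whenever $q_i>z$. For $S=\mathbf b_{-i}$, Lemma 5.4 gives
$$S_{(M)}\ge q_i>z\ge\frac{\gamma\Gamma(S)}\lambda\ge2^{-D}S_{(M)}.$$
So one of the prices of $\nu_S$ lies in $(q_i/2,q_i]$, and it contributes the required amount. ∎

**Lemma 5.7.** The filtered auction is $(m-1)$-OCA-proof.

*Proof.* Fix $\mathbf v$ and let $V=v_{(1)}+\dots+v_{(m-1)}$. We show that $\eta(V+v_{(m)}/2)$ lies between the two sides of (1).

*Honest play.* Fix $K$ and the ranking, and let $\tau=v_{(K+1)}\le v_{(m)}$. Consider the bidder of rank $i\le m$. With probability at least $1-1/(2m)$ its price $\pi$ is zero, and its utility is $v_{(i)}-\tau$. Otherwise its utility is at least $v_{(i)}-v_{(m)}$. For $i<m$ this holds because $\pi\le v_{(m)}$, and for $i=m$ by individual rationality. These bounds also cover absent bidders, for whom all terms are zero.

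Adding the revenue, which is at least $\lambda\tau$, gives a total of at least
$$V+v_{(m)}-m\tau-\tfrac12(v_{(m)}-\tau)+\lambda\tau=V+\tfrac12v_{(m)}.$$
The other bidders have nonnegative utility, so $W(\mathbf v)\ge\eta(V+v_{(m)}/2)$.

*Deviations.* Consider $\mathbf b,C,F$ as in (1), with $|C|\le m-1$, and let $\mathbf b'=\mathbf b-F$. Fix $K$ and the ranking of $\mathbf b$, and now let $\tau=b'_{(K+1)}$. At most $m-1$ bids of $\mathbf b'$ were changed and $K\ge2m$, so $\tau\le v_{(m)}$.

For $i\in C\cap H$, let $u_i$ be its true utility in the experiment, averaged over $\pi_i$. Its expected payment is at least $x_i$, and it pays at least $\tau$ when it wins. Hence
$$u_i\le v_i-x_i\qquad\text{and}\qquad u_i\le\max\{v_i-\tau,0\}.$$
By (6), the left side of (1) is at most $\eta\,\mathbb EX$, where
$$X=\sum_{i\in C\cap H}u_i+\max\{\gamma\Gamma(\mathbf b),\lambda\tau\}-\sum_{i\in F\cap H}x_i.$$

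If the maximum is $\gamma\Gamma(\mathbf b)$, use the first bound on $u_i$ and apply (5) to $F\cup C$:
$$X\le V+\gamma\Gamma(\mathbf b-F-C)\le V+\gamma\Gamma(\mathbf v)\le V+\tfrac12v_{(m)}.$$
Otherwise, use the second bound on $u_i$ together with $\tau\le v_{(m)}$:
$$X\le V-(m-1)\tau+\lambda\tau\le V+\tfrac12v_{(m)}.\qquad∎$$

We can now state the main result.

**Theorem 5.8.** Fix $m\ge2$. For all sufficiently large $h$, every block size $k$ and every $0\le c<m$, the supremum of the $m$-shares of DSIC+MMIC+$c$-OCA-proof mechanisms on $[1,h]$ is
$$\Theta\!\left(\frac{\min\{1,\ k/\log^*h\}}{\alpha_m(h)}\right).$$
The implied constants and the threshold on $h$ depend only on $m$.

*Proof.* The upper bound is Theorem 4.2. For the lower bound, mix the filtered auctions of the two ladders with equal probability. By Lemmas 5.6 and 5.7, the mixture has the three required properties.

Suppose $v_{(m)}\ge v_{(1)}/2$, and let $s$ be the largest power of two not exceeding $v_{(m)}$. The top $m$ values lie in $[s,4s)$, so they all round to $s$ in one of the two ladders. Hence $R(\mathbf v)\ge\eta\gamma s/2\ge\eta\gamma v_{(1)}/8$. Finally, $\gamma=\Theta_m(1/\alpha_m(h))$ and $M=\Theta_m(\log^*h)$. ∎

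### 5.3 Unlimited Blocks

Corollary 4.3 shows that, with at most $\alpha(h)-3$ equal bids, the miner cannot be guaranteed more than the value of one of them. With a constant factor more winners, nearly all of the single-price revenue becomes available.

**Theorem 5.9.** Let $k=\infty$. For each $\varepsilon\in(0,\frac1{10})$ there is a constant $C_\varepsilon$ with the following property. For all $h\ge2$ and $c\ge1$, some DSIC+MMIC+$c$-OCA-proof mechanism on $[1,h]$ satisfies
$$R(\mathbf v)\ge(1-9\varepsilon)\operatorname{Mon}(\mathbf v)$$
whenever $\max_nn\,v_{(n)}$ is attained at some $n\ge C_\varepsilon(\alpha(h)+c)$.

The proof, in Appendix A, uses a filter of level $\alpha(h)$, which leaves only a constant number of candidate scales.

## 6 Discussion

The zero-revenue theorem of [GY24] extends to all scale-invariant randomized DSIC+MMIC mechanisms. On a bounded range it fails, even for a single item and with 1-OCA-proofness. Theorem 5.8 gives the strongest bound on the $m$-share that can replace it, up to a factor depending on $m$.

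The results also locate the source of the loss. Resisting coalitions of fewer than $m$ users costs only such a factor beyond DSIC and MMIC. Resisting $m$ users caps the share at $O_m(1/\log h)$, the order of a random posted price. We do not prove that this last bound is tight.

Our mechanisms are meant to show where impossibility results must stop, and their constants are too large for deployment. They also rely on unbiased randomness and on each user submitting one bid. It remains open whether the same rates are attainable when the miner controls the lottery or users can add fake bids.

## A Missing Proofs

### Proof of Claim 5.2

1. If a maximum increases, the function attaining the new maximum has increased by at least as much. This gives (i), and the sum of the measures gives (ii). Scaling is immediate.

2. Each operation $\varphi$ maps $\emptyset$ to $\emptyset$. Moreover, $\varphi(S+t)$ is either $\varphi(S)$ or $\varphi(S)+t'$ with $t'\le t$. So (i) is inherited, and $\mu_{\varphi(S)}$ satisfies (ii). When the $d$ highest bids are deleted, any added element is $t'=\min\{t,S_{(d)}\}$, so mass above $S_{(d)}$ can be dropped.

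3. If adding $t$ increases $T_{j+1}$, then its new value is $t$, and $t$ occurs exactly $j$ times in $S$. This can affect the maximum only if $t>G(S)$. Add a unit mass at each of the at most $r$ such rungs. ∎

### Proof of Theorem 5.9

*Construction.* Let $j=\alpha(h)$ and $d=\lceil c/\varepsilon\rceil$. The powers of two in $[1,h]$ number at most $h\le A_{j+1}(3)$, so they carry a $(j,26)$-filter. Let $g(\mathbf b)$ be its value on the rounded bids after the $d$ highest are deleted.

Use Claim 5.2 and add a unit mass at $g(S)$. This gives measures $\mu_S$ on $[0,S_{(d)}]$, of mass at most 2, with $\mu_{\mathbf b_{-i}}[b_i]\ge g(\mathbf b)$ whenever $b_i\ge g(\mathbf b)$. Deleting bids below $g(\mathbf b)$ does not change $g$, so
$$g(\mathbf b)-g(\mathbf b-F)\le\sum_{i\in F}\mu_{\mathbf b_{-i}}[b_i].\tag{7}$$

Let $t$ range over the powers of $1+\varepsilon$ in $[1,h]$, and let $n_t(S)$ count the bids in $[t,t/\varepsilon]$. These bids round to at most $\ell=\lceil\log_2(1/\varepsilon)\rceil+1$ rungs. Put $N=\max\{N_\varepsilon,\ d+j\ell\}$, where the integer $N_\varepsilon$ is chosen below. For independent $\theta_t$ uniform on $[1-\varepsilon,1]$, define
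$$Y_t(S)=t\big(\theta_tn_t(S)-N\big),\qquad Q(S)=\max\{\varepsilon g(S),\max_tY_t(S)\},$$
$$Z_t(S)=\max\{\varepsilon g(S),\max_{t'\ne t}Y_{t'}(S)\},\qquad\omega_S(t)=\Pr[Y_t(S)+t\theta_t>Z_t(S)].$$

A bidder facing $S$ is offered a price from $(1-4\varepsilon)(\varepsilon\mu_S+\omega_S)$, with all remaining probability on $0$. The revenue is $R=(1-4\varepsilon)\,\mathbb EQ$.

*The price distribution is valid.* We show that $\omega_S$ has mass at most $1+\varepsilon$. The events $Y_t>Z_t$ are disjoint, so it suffices to bound the sum of the excesses $\Pr[Y_t\le Z_t<Y_t+t\theta_t]$.

Condition on all $\theta_{t'}$ with $t'\ne t$, and write $n=n_t(S)$ and $B=N+Z_t/t$. The excess event is $\theta_tn\le B<\theta_t(n+1)$. It requires $B<n+1$, and hence $n\ge N$. It also confines $\theta_t$ to an interval of length $B/(n(n+1))\le2/B$. So the excess is zero unless $n_t(S)\ge N$, and is always at most
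$$\frac2{\varepsilon\,(N+\varepsilon g(S)/t)}.$$

Suppose $t>2g(S)$ and $n_t(S)\ge N$. After the $d$ highest bids are deleted, some rung $s\in(t/2,t/\varepsilon]$ still occurs $j$ times. This rung is above $g(S)$, so there are at most 26 choices for it, each compatible with $O_\varepsilon(1)$ prices $t$. These prices contribute $O_\varepsilon(1/N)$ in total.

The prices $t\le2g(S)$ contribute at most
$$\sum_{i\ge0}\frac2{\varepsilon\,(N+\varepsilon(1+\varepsilon)^i/2)}.$$
Both bounds depend only on $\varepsilon$ and $N$, and decrease to zero as $N$ grows. Choose $N_\varepsilon$ so that they sum to at most $\varepsilon$.

The price is then positive with probability at most $(1-4\varepsilon)(1+3\varepsilon)\le1-\varepsilon$. It does not depend on the bidder's own bid, so the mechanism is DSIC. It never exceeds $S_{(d)}$, since $\omega_S(t)>0$ requires $n_t(S)\ge N\ge d$.

*MMIC.* The function $Q$ is monotone and $Q(\emptyset)=0$. Say that $t$ *leads* if $Y_t(\mathbf b)>Z_t(\mathbf b)$. Almost surely, either some $t$ leads or $Q(\mathbf b)=\varepsilon g(\mathbf b)$. Hence
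$$Q(\mathbf b)-Q(\mathbf b-F)\le\varepsilon\big(g(\mathbf b)-g(\mathbf b-F)\big)+\sum_t\mathbf 1[t\text{ leads}]\;t\,n_t(F).$$
If $b_i\in[t,t/\varepsilon]$, then $Y_t(\mathbf b)=Y_t(\mathbf b_{-i})+t\theta_t$ and $Z_t(\mathbf b)\ge Z_t(\mathbf b_{-i})$. Thus $\Pr[t\text{ leads}]\le\omega_{\mathbf b_{-i}}(t)$. Taking expectations and using (7) gives (2).

*Collusion.* Let $V=v_{(1)}+\dots+v_{(c)}$. By (2), the left side of (1) is at most
$$V+R(\mathbf b)-P_{F\cup C}(\mathbf b)\le V+R(\mathbf v).$$
Under honest play, each of the top $d$ bidders always wins and pays at most $(1-\varepsilon)v_{(d+1)}$ in expectation. Their total utility is at least $V+(\varepsilon d-c)v_{(d+1)}\ge V$. Hence $W(\mathbf v)\ge V+R(\mathbf v)$.

*Revenue.* Suppose $\operatorname{Mon}(\mathbf v)=n\,v_{(n)}$ with $n\ge N/\varepsilon$, and take the grid price $t\in(v_{(n)}/(1+\varepsilon),v_{(n)}]$. At most $\varepsilon\operatorname{Mon}(\mathbf v)/t\le2\varepsilon n$ bids exceed $t/\varepsilon$, so $n_t(\mathbf v)\ge(1-2\varepsilon)n$. Therefore
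$$Y_t(\mathbf v)\ge(1-4\varepsilon)\,tn\ge(1-5\varepsilon)\operatorname{Mon}(\mathbf v),$$
and $R(\mathbf v)\ge(1-9\varepsilon)\operatorname{Mon}(\mathbf v)$. Finally, $N/\varepsilon=O_\varepsilon(\alpha(h)+c)$. ∎
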